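# A Short Proof of Corrected Eigenvalue Bounds for the Neural Tangent Kernel of Cosine Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Saratchandran, Chng and Lucey (2024) state two-sided bounds on the minimum eigenvalue of the empirical Neural Tangent Kernel (NTK) of a cosine activated network, with growth $n_k^{3/2}$ in the width of a wide layer. Their theorem is false as stated: both bounds fail on examples that satisfy all of its assumptions. We give a short proof of a corrected theorem. It covers every depth and every choice of weight variances, needs no Lipschitz assumption on the network, and holds with at least the probability originally claimed. For standard initializations and non-degenerate data the corrected bounds match, and the growth in the width is linear. For constant variances we also determine when the original formulas are valid, which includes all networks of comparable widths.

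## 1 Introduction

Networks with periodic activations are a standard way to represent images, shapes and other continuous signals (Sitzmann et al., 2020). One approach to explaining why they train well is to study their tangent kernel at initialization.

Fix a depth $L\ge2$, widths $n_0,\dots,n_{L-1}$, $n_L=1$, and a frequency $s>0$. With weights $W_l\in\mathbb R^{n_{l-1}\times n_l}$, the network is

$$
f_0(x)=x,\qquad f_l(x)=\cos\big(sW_l^Tf_{l-1}(x)\big)\quad(1\le l<L),\qquad f_L(x)=W_L^Tf_{L-1}(x).
$$

Let $J$ be the Jacobian of the outputs on $N$ samples with respect to all weights. The empirical NTK is $K_L=JJ^T$. The squared loss $\mathcal L$ obeys $\|\nabla\mathcal L\|^2\ge2\lambda_{\min}(K_L)\mathcal L$, so a lower bound on $\lambda_{\min}(K_L)$ turns a small gradient into a small loss.

The main theorem of Saratchandran, Chng and Lucey (2024), cited below as [SCL], bounds this eigenvalue from both sides by an argument with ten lemmas. **We do not prove that statement as printed, because it is false.** Our contributions are the following.

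1. We prove corrected lower and upper bounds under a subset of the same assumptions (Theorem 3.1). The proof consists of a scalar estimate, a lemma about one input, and a theorem about one layer. It needs no feature centering, Lipschitz bounds on the network, Hermite expansions, $\epsilon$-nets or Hanson–Wright inequality.
2. We show that the corrected bounds match for the usual initializations (Corollary 3.2). For constant variances, we derive the printed bounds for exactly those wide architectures where they hold (Corollary 3.3).
3. We disprove both printed bounds using Gaussian data and one hidden layer (Proposition 7.1).

## 2 Notation and Assumptions

**Notation.** The feature matrix $F_k\in\mathbb R^{N\times n_k}$ has rows $f_k(x_i)^T$, and $X=F_0$. We write $a\wedge b=\min(a,b)$. The backpropagated vectors are

$$
b_L=1,\qquad b_l=\Sigma_lW_{l+1}b_{l+1},\qquad\text{where }\ \Sigma_l=-s\operatorname{diag}\big(\sin(sW_l^Tf_{l-1})\big).
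$$

Positive constants $c,C$ may change from line to line. They depend only on $L$ and on the constants in the assumptions being used. Empty products equal $1$. We abbreviate "with probability" to w.p., and "with probability tending to one" to w.h.p. Throughout,

$$
\epsilon=C\sum_{l=0}^{L-1}e^{-cn_l}.
$$

**Network weights distribution.** The entries of $W_l$ are $\mathcal N(0,\beta_l^2)$ with $\beta_l>0$. All entries are independent of each other and of the data. We do not need the restriction $\beta_l\le1$ of [SCL].

**Data distribution.** The samples are independent copies of $x\sim\mathcal P$. The assumptions of [SCL] are these.

- **A1.** $\mathbb E\|x\|=\Theta(\sqrt{n_0})$.
- **A2.** $\mathbb E\|x\|^2=\Theta(n_0)$.
- **A3.** $\mathbb P(|g(x)-\mathbb Eg(x)|>t)\le2e^{-ct^2}$ for all $1$-Lipschitz $g$ and all $t>0$.
- **A4.** $\displaystyle\|f_k\|_{\rm Lip}^2=O\Big(\frac{s^k\beta_kn_k}{\min_{0\le l\le k}n_l}\prod_{l=1}^{k-1}\sqrt{\beta_ln_l}\,\log n_l\Big)$.

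Theorem 3.1 uses only A1 and A3. A point mass satisfies A1–A3 and gives a kernel of rank one, so a lower bound must reflect the spread of the data. Ours does so through $\lambda_{\min}(XX^T)$. To evaluate that quantity we sometimes use a condition that appears in Nguyen et al. (2021) but is missing from [SCL]:

- **V.** $\mathbb E\|x-\mathbb Ex\|^2=\Omega(n_0)$.

## 3 Main Result

We first recall the claim to be corrected. Put $\gamma_l=1-e^{-s^2\beta_l^2}$ and

$$
T_0=\gamma_1\beta_1n_1\beta_L\prod_{l=2}^{L-1}\sqrt{\beta_ln_l},\qquad
T_k=\gamma_{k+1}(\beta_kn_k)^{3/2}\beta_{k+1}n_{k+1}\beta_L\prod_{l=1}^{k-1}\beta_ln_l\prod_{l=k+2}^{L-1}\sqrt{\beta_ln_l}.
$$

Let $a_k\in\{0,1\}$ indicate that $n_k\ge N$ and $\prod_{l=1}^{k-1}\log n_l=o(\min_{l\le k}n_l)$. Under A1–A4, [SCL] asserts

$$
\lambda_{\min}(K_L)=\Omega\Big(s^2\lambda_{\min}(XX^T)T_0+s^2\sum_{k=1}^{L-1}a_kT_k\Big),\tag{P1}
$$

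$$
\lambda_{\min}(K_L)=O\Big(s^3\sqrt{n_0}\sum_{k=1}^{L}T_k\Big).\tag{P2}
$$

The stated failure probability for (P1) is

$$
\sum_{k=1}^{L-1}(N^2-N)\exp\Big(-\Omega\Big(\frac{\min_{l\le k}n_l}{s^kN^2\prod_{l=1}^{k-1}\log n_l}\Big)\Big)+2N\sum_{l=0}^{L-1}e^{-\Omega(n_l)},\tag{1}
$$

and for (P2) it is $2\sum_{l=1}^{L-1}e^{-\Omega(sn_l)}+2e^{-\Omega(\sqrt{n_0})}$.

We have repaired three misprints here. The negative factor $1-e^{s^2\beta_{k+1}^2}$ in (P2) is read as $\gamma_{k+1}$. The undefined $\beta_{L+1}$ and $n_{L+1}$ are read as $1$. A free summation limit in the probabilities is read as $L-1$.

The corrected bounds involve the quantities

$$
q_l=1\wedge s^2\beta_l^2n_{l-1},\qquad Q_k=\prod_{l=k+1}^{L-1}q_l,\qquad B_k=\prod_{l=k+1}^{L-1}s^2\beta_{l+1}^2n_l,
$$

$$
\mu_0=\lambda_{\min}(XX^T),\qquad\mu_k=n_kq_k\,\big(1\wedge s^2\beta_k^2\mu_{k-1}\big).
$$

The factor $q_l$ is small when the pre-activations of layer $l$ lie near $0$, where the cosine is flat.

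**Theorem 3.1.** *Assume A1 and A3, and fix $0\le m\le L-1$. Then*

$$
\lambda_{\min}(K_L)\ge c\sum_{k=0}^m\mu_kQ_kB_k\qquad\text{w.p. at least }\ 1-N\epsilon-\sum_{k=1}^me^{CN-cn_k},
$$

*and*

$$
\lambda_{\min}(K_L)\le C\sum_{k=0}^{L-1}n_kB_k\qquad\text{w.p. at least }\ 1-\epsilon.
$$

Thus hidden layers up to $m$ need width of order $N$, and later layers need only order $\log N$.

This covers every architecture for which the original claim has content. Indeed, for fixed $s$ and large $N$, (1) is less than $1$ only if all of $n_0,\dots,n_{L-1}$ are $\Omega(N^2\log N)$. We may then take $m=L-1$, and our failure probability is absorbed by the last term of (1). If the first sum in (1) was meant to run only over $k$ with $a_k=1$, the same holds with $m$ the largest such $k$.

**Corollary 3.2.** *Assume A1, A3, V, and $q_l=\Omega(1)$ for $1\le l<L$. Let $N\to\infty$, with $n_0/(N^2\log N)\to\infty$ and all hidden widths at least $CN$. Then w.h.p.*

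$$
\lambda_{\min}(K_L)=\Theta\Big(\sum_{k=0}^{L-1}n_kB_k\Big).
$$

*For He initialization, $\beta_l^2=2/n_{l-1}$, this is $\Theta\big(\sum_k(2s^2)^{L-1-k}n_k\big)$.*

**Corollary 3.3.** *In the setting of Corollary 3.2, let $s$ and all $\beta_l$ be constants, and put*

$$
R=\max_{1\le k<L}\frac{n_k}{\prod_{l=k+2}^{L-1}n_l}.
$$

*Then (P1), with every $a_k$ set to $1$, holds w.h.p. if and only if $R=O(n_0^2)$. Likewise, (P2) holds w.h.p. if and only if $R=\Omega(n_0)$. In particular, both hold, without A4, when $n_0,\dots,n_{L-1}$ are comparable.*

## 4 Proof of Theorem 3.1

The first step is the one used by Nguyen et al. (2021) and [SCL]. Since $\partial f_L/\partial W_{k+1}=f_kb_{k+1}^T$,

$$
(K_L)_{ij}=\sum_{k=0}^{L-1}\langle f_k(x_i),f_k(x_j)\rangle\,\langle b_{k+1}(x_i),b_{k+1}(x_j)\rangle .
$$

Entrywise products of positive semidefinite matrices are positive semidefinite (Schur, 1911). Hence $A\circ G\succeq\lambda_{\min}(A)\,I\circ G$ for $A,G\succeq0$. Writing $\lambda_k=\lambda_{\min}(F_kF_k^T)$, we obtain

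$$
\sum_{k=0}^{L-1}\lambda_k\min_i\|b_{k+1}(x_i)\|^2\le\lambda_{\min}(K_L)\le(K_L)_{11}=\sum_{k=0}^{L-1}\|f_k(x_1)\|^2\|b_{k+1}(x_1)\|^2.\tag{2}
$$

Theorem 6.1 handles $\lambda_k$. The following lemma, proved in Appendix B, handles the norms.

**Lemma 4.1.** *Assume A1 and A3, and let $x\sim\mathcal P$. W.p. at least $1-\epsilon$, for all $0\le k<L$,*

$$
cn_k\le\|f_k(x)\|^2\le Cn_k,\qquad cQ_kB_k\le\|b_{k+1}(x)\|^2\le CB_k.
$$

**Proof of Theorem 3.1.** The upper bound follows from (2) and Lemma 4.1 at $x_1$.

For the lower bound, apply Lemma 4.1 to all $N$ samples. Given $X,W_1,\dots,W_{k-1}$, the columns of $F_k$ are independent copies of $\cos z$, where $z\sim\mathcal N(0,s^2\beta_k^2F_{k-1}F_{k-1}^T)$. Apply Theorem 6.1 conditionally for each $1\le k\le m$. On the intersection of all these events,

$$
\lambda_k\ge cn_kq_k\big(1\wedge s^2\beta_k^2\lambda_{k-1}\big)\qquad(1\le k\le m).
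$$

Since $\lambda_0=\mu_0$, induction gives

$$
\lambda_k\ge c\mu_k\qquad(0\le k\le m).\tag{3}
$$

Substitute this in (2). ∎

**Proof of Corollary 3.2.** Lemma A.2 gives $\mu_0\ge cn_0$ w.h.p. If $\mu_{k-1}\ge cn_{k-1}$, then $\mu_k\ge cn_kq_k^2\ge cn_k$. Also $Q_k\ge c$. So the two bounds of Theorem 3.1 match for $m=L-1$. ∎

**Proof of Corollary 3.3.** Put $P=n_1\cdots n_{L-1}$. Corollary 3.2 gives $\lambda_{\min}(K_L)=\Theta(n_0P)$. From the definitions, $\sum_{k=1}^{L-1}T_k=\Theta(P\sqrt R)$, $T_0+T_L=O(P)$ and $R\ge1$. Also $\lambda_{\min}(XX^T)\le\|x_1\|^2=O(n_0)$ w.h.p. Therefore (P1) amounts to $n_0=\Omega(\sqrt R)$, and (P2) amounts to $n_0=O(\sqrt{n_0R})$. ∎

## 5 Implication for Memorization

**Corollary 5.1.** *Suppose the samples are linearly independent and the lower bound of Theorem 3.1 holds at some weights $\theta_0$. Then every $Y\in\mathbb R^N$ is fitted exactly by a network with hidden widths $2n_1,\dots,2n_{L-1}$.*

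**Proof.** Since $\mu_0>0$, the Jacobian at $\theta_0$ has rank $N$. So the image of $\theta\mapsto F_L(\theta)$ contains a neighbourhood of $F_L(\theta_0)$. Choose $h>0$ and $\theta$ with $F_L(\theta)=F_L(\theta_0)+hY$. Place the two networks side by side and multiply their output weights by $1/h$ and $-1/h$. ∎

The doubling device is also used in the memorization proof of [SCL], which follows Nguyen et al. (2021).

## 6 Minimum Singular Value of the Feature Matrix

The next theorem carries a spectral gap through one cosine layer. Its constants are absolute, which is why Theorem 3.1 allows arbitrary variances.

**Theorem 6.1.** *Let the columns of $F\in\mathbb R^{N\times n}$ be independent copies of $\cos z$, where $z\sim\mathcal N(0,\Gamma)$. W.p. at least $1-e^{CN-cn}$,*

$$
\lambda_{\min}(FF^T)\ge cn\,\big(1\wedge\min_i\Gamma_{ii}\big)\big(1\wedge\lambda_{\min}(\Gamma)\big).
$$

The proof is in Appendix C. A spectral gap lets us split independent noise off the coordinates of $z$. The addition formula then makes $\cos z$ an affine function of independent random signs.

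The following supplement is not needed for Theorem 3.1. It lets the layers *before* the wide one have logarithmic width too, provided the wide layer has large pre-activations, as it does for constant variances.

**Proposition 6.2.** *Assume A1, A3, V, $N\ge2$, and $q_l=\Omega(1)$ for $1\le l<L$. If a hidden layer $k$ satisfies $s^2\beta_k^2n_{k-1}\ge C\log N$, then $\lambda_{\min}(K_L)\ge cn_kB_k$ w.p. at least $1-N^2\epsilon-Ne^{-n_k/(32N)}$.*

**Proof.** Apply Lemma A.2 and (3) to each pair of samples, viewed as a data set of size two. W.p. at least $1-N^2\epsilon$, this gives $\|f_{k-1}(x_i)\pm f_{k-1}(x_j)\|^2\ge cn_{k-1}$ for all $i\ne j$.

Condition on such an $F_{k-1}$. A column $\cos z$ of $F_k$ has second moments

$$
H_{ij}=\tfrac12e^{-\operatorname{Var}(z_i-z_j)/2}+\tfrac12e^{-\operatorname{Var}(z_i+z_j)/2}.
$$

Thus $H_{ii}\ge1/2$, and $0\le H_{ij}\le1/(4N)$ for $i\ne j$. It follows that $H\succeq I/4$.

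We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $S$ is a sum of independent positive semidefinite $N\times N$ matrices of norm at most $r$, and $\mathbb ES\succeq\nu I$, then $S\succeq\nu I/2$ w.p. at least $1-Ne^{-\nu/(8r)}$. Taking $r=N$ and $\nu=n_k/4$ gives $\lambda_k\ge n_k/8$. Conclude by (2) and Lemma 4.1. ∎

## 7 Counterexamples

**Proposition 7.1.** *Take $L=2$, $s=1$, $n_0=d$, $n_1=n\ge d$, $\beta_1=1/n$, $\beta_2=1$, $\mathcal P=\mathcal N(0,I_d)$ and $N=\lfloor d^{1/4}\rfloor$, and let $d\to\infty$. Then A1–A3 hold, A4 holds w.h.p. at both layers, $a_1=1$, and both failure probabilities stated in [SCL] tend to zero. Nevertheless, (P1) fails w.h.p. if $n=d^3$, and (P2) fails w.h.p. if $n=d$.*

**Proof.** *The hypotheses.* The standard Gaussian satisfies A1–A3 and V. The claims about $a_1$ and the failure probabilities follow from $N^2\le\sqrt d$.

A standard Gaussian $d\times n$ matrix has norm at most $\sqrt d+\sqrt n+t$ w.p. at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So w.h.p. $\|W_1\|_{\rm op}^2\le9/n$. Also $\|W_2\|^2\le2n$ w.h.p. Hence $\|f_1\|_{\rm Lip}^2\le9/n$ and $\|f_2\|_{\rm Lip}^2\le18$. Assumption A4 asks only for $O(1/d)$ and $O(\log n)$ respectively.

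Here $T_1=T_2=1-e^{-1}$. So (P1) implies $\lambda_{\min}(K_2)=\Omega(1)$, and (P2) says $\lambda_{\min}(K_2)=O(\sqrt d)$.

*Failure of (P1).* Put $z=W_1^Tx$. The row of $J$ belonging to $x$ is

$$
j(x)=\big(-x(W_2\circ\sin z)^T,\ \cos z\big).
$$

Let $j_0=(0,\mathbf 1)$. Since $|\sin t|\le|t|$ and $|1-\cos t|\le|t|$,

$$
\mathbb E\|j(x)-j_0\|^2\le n\beta_1^2\big(\mathbb E\|x\|^4+\mathbb E\|x\|^2\big)=\frac{d^2+3d}{n}.
$$

Testing $K_2$ on $(e_1-e_2)/\sqrt2$ gives

$$
\mathbb E\lambda_{\min}(K_2)\le\tfrac12\,\mathbb E\|j(x_1)-j(x_2)\|^2\le\frac{8d^2}{n}.
$$

For $n=d^3$, the eigenvalue therefore tends to zero in probability.

*Failure of (P2).* For $n=d$ we have $Q_0=1/d$ and $B_0=d$. Theorem 3.1 with $m=0$ and Lemma A.2 give $\lambda_{\min}(K_2)\ge cd$ w.h.p. ∎

The exponent $3/2$ fails more generally. With all other parameters fixed, the upper bound of Theorem 3.1 is affine in each hidden width.

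The error in [SCL] begins in its Lemma A.1, where a Gaussian density is integrated without dividing by its standard deviation. This gives a second moment of order $\beta_k\|f_{k-1}\|$ for a cosine neuron, whereas the true value always lies in $[1/2,1]$.

## 8 Related Work

The closest works are [SCL] and its model, the analysis of ReLU networks by Nguyen et al. (2021). Inequality (2) and the separate treatment of features and gradients come from there. We know of no earlier correction of [SCL].

Karhadkar et al. (2024) treat ReLU networks on separated spherical data using spherical harmonics. Banerjee et al. (2023) show that width linear in $N$, up to logarithms, suffices for smooth activations. Comparing the least eigenvalues of successive layers is an established strategy, used by Nguyen et al. for the limiting kernel and recently by Tsipory et al. (2026).

The last step in the proof of Theorem 6.1 is the small-ball method of Koltchinskii and Mendelson (2015), who also use the VC dimension of half-spaces. Splitting independent noise off a Gaussian vector, introducing random signs, and conditioning a Gaussian matrix on one direction are all standard devices. Our contribution is to combine them for the cosine network. Proposition 6.2 follows the treatment of random Fourier features on separated data by Chen et al. (2022).

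## 9 Discussion and Conclusion

Under He initialization, the minimum NTK eigenvalue of a wide cosine network has the same dependence on the widths as that of a ReLU network. The frequency does enlarge it, by the factor $(2s^2)^{L-1-k}$ on the contribution of layer $k$.

Our results have limits. The two bounds of Theorem 3.1 need not match when some $q_l$ tends to zero. The lower bound is trivial for linearly dependent samples, a case that Proposition 6.2 covers only in part. We have not optimized the constants or their dependence on depth.

## References

- Banerjee, A., Cisneros-Velarde, P., Zhu, L., and Belkin, M. Neural tangent kernel at initialization: linear width suffices. *UAI*, 2023.
- Chen, Z., Schaeffer, H., and Ward, R. Concentration of random feature matrices in high-dimensions. arXiv:2204.06935, 2022.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
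- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Karhadkar, K., Murray, M., and Montúfar, G. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
- Koltchinskii, V. and Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015. arXiv:1312.3580.
- Nguyen, Q., Mondelli, M., and Montúfar, G. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021. arXiv:2012.11654.
- [SCL] Saratchandran, H., Chng, S.-F., and Lucey, S. Analyzing the neural tangent kernel of periodically activated coordinate networks. arXiv:2402.04783, 2024.
- Schur, J. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.* 140, 1911.
- Sitzmann, V., Martel, J., Bergman, A., Lindell, D., and Wetzstein, G. Implicit neural representations with periodic activation functions. *NeurIPS*, 2020.
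- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
- Tsipory, M., Gaash, O., Harel, I., Srebro, N., and Soudry, D. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

## Appendix A. Preliminary Lemmas

Put $\kappa=1/40$.

**Lemma A.1.** *If $g\sim\mathcal N(0,v)$, then each of the events $|\sin g|<\kappa\sqrt{1\wedge v}$ and $|\cos g|<\kappa$ has probability at most $1/8$.*

**Proof.** We may assume $v>0$. The density $p$ of $g$ is unimodal, so for every $a$,

$$
\sum_{j\in\mathbb Z}p(a+j\pi)\le\max p+\frac1\pi\int p=\frac1{\sqrt{2\pi v}}+\frac1\pi .
$$

For $\delta\le1$, the sets $\{|\sin|<\delta\}$ and $\{|\cos|<\delta\}$ are $\pi$-periodic, with length $2\arcsin\delta\le\pi\delta$ per period. Each therefore has probability at most $\delta\big(1+\sqrt{\pi/(2v)}\big)$.

This proves the first claim, and also the second when $v\ge1/8$. If $v<1/8$, then $|\cos g|<\kappa$ forces $|g|>1$, which has probability at most $v$. ∎

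The next lemma evaluates $\mu_0$. It is not used in the proof of Theorem 3.1.

**Lemma A.2.** *Under A3 and V, $\lambda_{\min}(XX^T)\ge cn_0$ w.p. at least $1-CN^2e^{-cn_0/N^2}$.*

**Proof.** We may assume that $n_0$ is large. Let $\Pi$ be the orthogonal projection onto $(\mathbb Ex)^\perp$. Put $y_i=\Pi x_i$, so that $\mathbb Ey_i=0$, and let $\rho=\mathbb E\|y_1\|$.

By A3, every $1$-Lipschitz function of $x$ has variance at most $C$. Applying this to $\|\Pi x\|$ and to the coordinate removed by $\Pi$ gives

$$
\rho^2\ge\mathbb E\|x-\mathbb Ex\|^2-C\ge cn_0.
$$

By A3 again, $\rho/2\le\|y_j\|\le2\rho$ except w.p. $2e^{-cn_0}$. Given such a $y_j$, for $i\ne j$ the product $\langle y_i,y_j\rangle$ is a centered $2\rho$-Lipschitz function of $x_i$. Its absolute value is thus at most $\rho^2/(8N)$, except w.p. $2e^{-cn_0/N^2}$. A union bound and diagonal dominance give $XX^T\succeq X\Pi X^T\succeq\rho^2I/8$. ∎

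## Appendix B. Proof of Lemma 4.1

We may assume that $n_0,\dots,n_{L-1}\ge4$, since otherwise $\epsilon\ge1$ for suitable $C$. We use the standard bound $\mathbb P(\chi_r^2\notin[r/2,2r])\le2e^{-r/16}$.

**Features.** A1 and A3 give $cn_0\le\|x\|^2\le Cn_0$, except w.p. $2e^{-cn_0}$.

Let $1\le l<L$. Given $x,W_1,\dots,W_{l-1}$, the coordinates $z_j$ of $sW_l^Tf_{l-1}$ are independent $\mathcal N(0,v_l)$, where $v_l=s^2\beta_l^2\|f_{l-1}\|^2$. By Lemma A.1 and Hoeffding's inequality, except w.p. $2e^{-n_l/4}$, both sets

$$
\{j:|\cos z_j|\ge\kappa\}\qquad\text{and}\qquad S_l=\{j:|\sin z_j|\ge\kappa\sqrt{1\wedge v_l}\}
$$

have at least $n_l/2$ elements. On all these events, $\kappa^2n_l/2\le\|f_l\|^2\le n_l$ and $1\wedge v_l\ge cq_l$ for every hidden layer.

**Gradients from below.** Condition on $x,W_1,\dots,W_l$, with $|S_l|\ge n_l/2$. Let the columns of $U$ be an orthonormal basis of the vectors supported on $S_l$ and orthogonal to $f_l$. There are $r\ge|S_l|-1\ge n_l/4$ columns.

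Since $U^Tf_l=0$, the Gaussian matrix $U^TW_{l+1}$ is independent of $(W_{l+1}^Tf_l,W_{l+2},\dots,W_L)$. These variables determine $b_{l+1}$. Given them, $\|U^TW_{l+1}b_{l+1}\|^2$ is therefore distributed as $\beta_{l+1}^2\|b_{l+1}\|^2\chi_r^2$. Except w.p. $2e^{-n_l/64}$,

$$
\|b_l\|^2\ \ge\ s^2\kappa^2(1\wedge v_l)\,\|U^TW_{l+1}b_{l+1}\|^2\ \ge\ \frac{\kappa^2}{8}(1\wedge v_l)\,s^2\beta_{l+1}^2n_l\,\|b_{l+1}\|^2.
$$

Iterating over $l=k+1,\dots,L-1$ gives $\|b_{k+1}\|^2\ge cQ_kB_k$.

**Gradients from above.** We compare with a linear network. Put $y_L=1$ and $y_l=W_{l+1}y_{l+1}$. Given $y_{l+1}$, the vector $y_l$ is $\mathcal N(0,\beta_{l+1}^2\|y_{l+1}\|^2I_{n_l})$. So $y_l$ is rotation invariant, and

$$
\|y_l\|^2\le2\beta_{l+1}^2n_l\|y_{l+1}\|^2\qquad\text{except w.p. }2e^{-n_l/16}.\tag{4}
$$

The case $k=L-1$ is trivial, so let $k\le L-2$. For $k\le l<L$, let $p_l$ be the product

$$
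\Sigma_{k+1}W_{k+2}\cdots\Sigma_{L-1}W_L
$$

with every $\Sigma_j$, $j>l$, replaced by $sI$. Then $p_{L-1}=b_{k+1}$ and $p_k=s^{L-1-k}y_{k+1}$.

For $l>k$ we can write $p_l=M\Sigma_ly_l$ and $p_{l-1}=sMy_l$. Here $M$ and $\Sigma_l$ depend only on $x,W_1,\dots,W_l$, so they are independent of $y_l$. By rotation invariance, for any fixed matrix $A$ the variable $\|Ay_l\|^2$ has the law of $\sum_j\sigma_j(A)^2y_{l,j}^2$. Since $\|\Sigma_l\|_{\rm op}\le s$, the singular values satisfy $\sigma_j(M\Sigma_l)\le\sigma_j(sM)$. Consequently

$$
\mathbb P(\|p_l\|>t)\le\mathbb P(\|p_{l-1}\|>t)\qquad\text{for all }t.
$$

Chaining these inequalities and using (4),

$$
\mathbb P\big(\|b_{k+1}\|^2>2^LB_k\big)\le\mathbb P\big(\|p_k\|^2>2^LB_k\big)\le2\sum_{l=k+1}^{L-1}e^{-n_l/16}.
$$

A union bound over the three parts and over all layers completes the proof. ∎

## Appendix C. Proof of Theorem 6.1

Put $t=\lambda_{\min}(\Gamma)/2$ and $v=\min_i\Gamma_{ii}/2\ge t$. We may assume $t>0$. Let $\delta=\kappa^2\sqrt{(1\wedge v)(1\wedge t)}$.

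**Random signs.** Realize $z$ as $z_i=u_i+\omega_i\xi_i$, where $u\sim\mathcal N(0,\Gamma-tI)$, $\xi\sim\mathcal N(0,tI)$ and the uniform signs $\omega_i$ are independent. Then

$$
\cos z_i=\cos u_i\cos\xi_i-\omega_ih_i,\qquad h_i=\sin u_i\sin\xi_i.
$$

Since $\operatorname{Var}u_i\ge v$, Lemma A.1 gives $\mathbb P(|h_i|<\delta)\le1/4$.

**One direction.** Fix a unit vector $a$. By Markov's inequality, $\sum_ia_i^2\mathbf 1\{|h_i|<\delta\}\le1/2$ w.p. at least $1/2$. In that case $\sigma^2:=\sum_ia_i^2h_i^2\ge\delta^2/2$.

Given such $u$ and $\xi$, the variable $\langle a,\cos z\rangle$ is a constant minus $Z=\sum_i\omega_ia_ih_i$. We have $\mathbb EZ^2=\sigma^2$ and $\mathbb EZ^4\le3\sigma^4$. The Paley–Zygmund inequality gives

$$
\mathbb P(Z^2\ge\sigma^2/2)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{12}.
$$

By symmetry, each of $Z\ge\delta/2$ and $Z\le-\delta/2$ has conditional probability at least $1/24$. Whatever the constant is, one of these events forces $|\langle a,\cos z\rangle|\ge\delta/2$. Hence

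$$
\mathbb P\big(|\langle a,\cos z\rangle|\ge\delta/2\big)\ge1/48.
$$

So one of the two half-spaces $\{y:\pm\langle a,y\rangle\ge\delta/2\}$ contains $\cos z$ w.p. at least $1/96$.

**All directions.** We use the Vapnik–Chervonenkis inequality for half-spaces (Devroye et al., 1996, Theorem 12.5 and Chapter 13). If $\nu_n$ is the empirical measure of $n$ independent samples from a law $\nu$ on $\mathbb R^N$, then

$$
\mathbb P\Big(\sup_{H\text{ half-space}}|\nu_n(H)-\nu(H)|>\eta\Big)\le8e^{-n\eta^2/32}\sum_{i=0}^{N+1}\binom ni.
$$

For $0<\rho\le1$, the sum is at most $\rho^{-N-1}(1+\rho)^n$. Taking $\eta=1/192$ and $\rho=\eta^2/64$ bounds the right side by $e^{CN-cn}$.

Outside this event, every half-space of probability at least $1/96$ contains at least $n/192$ columns of $F$. Thus, for every unit vector $a$,

$$
\|F^Ta\|^2\ge\frac n{192}\cdot\frac{\delta^2}4\ge cn\,\big(1\wedge\min_i\Gamma_{ii}\big)\big(1\wedge\lambda_{\min}(\Gamma)\big).\qquad∎
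$$
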